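\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\title{The Price of Bounded Asynchrony for Stochastic Gradient Tracking on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous consensus, push-sum and gradient tracking converge on every strongly connected digraph, but the standard worst-case constants grow exponentially with the number of agents $m$. We show that a spectral quantity can replace $m$, and we find the sharp dependence on it. Fix weights whose diagonal entries are bounded below, let $\lambda$ be their singular-value gap, and allow any schedule in which update times and delays are at most a fixed multiple of the fastest update time. We prove that consensus and sum-push contract on a time scale of $\exp(O(1/\lambda))$ rounds, whatever the value of $m$. Suppose also that the Perron vectors are within a fixed factor of uniform and that the schedule does not depend on the gradient noise. Then, on smooth non-convex problems with noise variance $\sigma^2$, asynchronous stochastic gradient tracking with a tuned constant stepsize has leading error term $\exp(O(1/\lambda))\,\sigma/\sqrt{mT}$ after $T$ rounds. This is a linear speedup on directed expanders. The exponential cannot be removed. On a doubly stochastic directed ring, agents that skip at most one synchronous step in $q$, for any fixed $q$, can inflate both the mixing time and the leading error term of this method, for every constant stepsize, by a factor $\exp(\Omega(1/\lambda))$.
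\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:prob}
\min_{\bx\in\mathbb{R}^n} F(\bx)\triangleq\frac1m\sum_{i=1}^m f_i(\bx),
\end{equation}
in which agent $i$ can only sample noisy gradients of its own function $f_i$. The agents are the vertices of a fixed digraph $\mathcal{G}=(\mathcal{V},\mathcal{E})$, and $(j,i)\in\mathcal{E}$ means that $j$ can transmit to $i$. They update at their own pace and use delayed messages.

\begin{assumption}\label{as:problem}
\begin{enumerate}
\item Each $f_i$ has an $L$-Lipschitz gradient, and $F(\mathbf 0)-\inf F\le\Delta$.
\item $\mathcal{G}$ is strongly connected and $m\ge2$.
\end{enumerate}
\end{assumption}
We write $G^2=\frac1m\sum_i\|\nabla f_i(\mathbf 0)\|^2$. The functions $f_i$ need not be convex or similar to one another.

Kungurtsev, Morafah, Javidi and Scutari~\cite{kmjs} proposed an asynchronous gradient tracking method for~\eqref{eq:prob} and compared its rate, as a function of the iteration count, with that of centralized SGD. Their constants depend on the network in an unspecified way. In their experiments, better connectivity helped and additional agents did not. Two questions remain. Does the method become $m$ times faster with $m$ agents? And if a digraph mixes well synchronously, how much can asynchrony slow it down? We answer both in the worst case over schedules with bounded relative speeds.

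\textbf{Previous Works} The classical analysis of asynchronous consensus~\cite{tba,no} follows one path through the network and multiplies the weights along it. The sum-push analysis of Tian, Sun and Scutari~\cite{tss}, on which~\cite{kmjs} relies, is of this kind. It raises the smallest weight to the power $(2m-1)T_0+mD$, where $T_0$ bounds the gaps between activations and $D$ bounds the delays. Network-dependent constants of this kind also enter the asynchronous methods of~\cite{sop,rfast}. For the method of~\cite{sop} and strongly convex objectives, they affect only a transient. Exponentially slow consensus is known to occur when the graph itself changes with time~\cite{ot}.

Spectral bounds are available under more structure. Elboim, Peres and Peretz~\cite{epp} treat averaging driven by independent Poisson clocks. Even, Koloskova and Massouli\'e~\cite{ekm} treat asynchronous SGD with symmetric averaging. Coppersmith, Tetali and Winkler~\cite{ctw} bound the meeting time of two adversarially scheduled walks on an undirected graph. We know of no earlier bound in terms of a gap alone for worst-case schedules on digraphs.

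Synchronous gradient tracking has a linear speedup, for doubly stochastic weights~\cite{xkk} and for push-pull on fixed digraphs~\cite{lly}. Wang, He, Alghunaim and Yuan~\cite{whay} recently showed that push-pull can lose this speedup on time-varying digraphs. Tyurin and Richt\'arik~\cite{tr} obtain near-optimal time complexities with different methods, which aggregate along spanning trees.

\textbf{Contributions} Let $\lambda$ be the singular-value gap of the weights. Throughout, the self-weights are bounded below and the relative speeds are bounded, as in Assumption~\ref{as:alg}.
\begin{enumerate}
\item Under every such schedule, consensus and sum-push contract on a time scale of $\exp(O(1/\lambda))$ rounds, independently of $m$ (Theorem~\ref{th:mix}).
\item If the Perron vectors are within a fixed factor of uniform and the schedule is independent of the noise, the method of~\cite{kmjs} with a tuned constant stepsize has leading error term $\exp(O(1/\lambda))\,\sigma\sqrt{L\Delta/(mT)}$ (Theorem~\ref{th:conv} and Corollary~\ref{cor:speedup}).
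\item Both exponentials are attained, up to the constant in the exponent, on a directed ring with an almost synchronous schedule (Theorem~\ref{th:lower}). For this method with constant stepsizes, the loss is in the leading term and persists as $T\to\infty$.
\end{enumerate}
The bounds are sharp as functions of $\lambda$. We do not claim that they are sharp for each network.

The gap that we use is Chatterjee's~\cite{cha}, who showed that it governs time averages of a Markov chain. Our main step is a discounted form of the conservation equation for exit frequencies of Lov\'asz and Winkler~\cite{lw}. We combine it with a two-norm argument in the style of~\cite{hm} and with a virtual iterate as in~\cite{mania}. The slow schedule is a discrete version of the trapping of a diffusing particle by a traveling wave~\cite{bm}.

\section{Algorithm}
Algorithm~\ref{alg:main} is the method of~\cite{kmjs} with a constant stepsize $\gamma$. We start all variables at zero, so each agent draws its first gradient at its first activation. Agent $i$ stores an iterate $\bx_i$, a transmitted value $\bv_i$, a tracker $\bz_i$, its latest stochastic gradient $\bg_i$, counters $\rho_{ji}$ for the mass it has sent, and buffers $\tilde\rho_{ij}$ for the mass it has collected. A hat marks the newest version of a neighbor's variable that has reached agent $i$.

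\begin{algorithm}[h]
\caption{Asynchronous stochastic gradient tracking: one activation of agent $i$}
\label{alg:main}
\begin{algorithmic}
\STATE \texttt{(S1) Descent:} $\bv_i\leftarrow\bx_i-\gamma\bz_i$.
\STATE \texttt{(S2) Consensus:} $\bx_i\leftarrow w_{ii}\bv_i+\sum_{j\ne i}w_{ij}\hat\bv_j$.
\STATE \texttt{(S3.1) Sum:} draw a stochastic gradient $\bg$ of $f_i$ at $\bx_i$, and set
$\by\leftarrow\bz_i+\sum_{j:(j,i)\in\mathcal E}(\hat\rho_{ij}-\tilde\rho_{ij})+\bg-\bg_i$.
\STATE \texttt{(S3.2) Push:} $\bz_i\leftarrow a_{ii}\by$, and $\rho_{ji}\leftarrow\rho_{ji}+a_{ji}\by$ for $(i,j)\in\mathcal E$.
\STATE \texttt{(S3.3) Store:} $\bg_i\leftarrow\bg$, and $\tilde\rho_{ij}\leftarrow\hat\rho_{ij}$ for $(j,i)\in\mathcal E$.
\end{algorithmic}
\end{algorithm}

Let $P$ be an irreducible row-stochastic matrix with stationary distribution $\pi$, and put $\|\phi\|_\pi^2=\sum_i\pi_i\phi_i^2$. The \emph{gap} of $P$ is
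\[
\lambda(P)=\min\Big\{\|(I-P)\phi\|_\pi:\ \textstyle\sum_i\pi_i\phi_i=0,\ \|\phi\|_\pi=1\Big\}\in(0,2].
\]
It is at least the customary gap $1-\|P-\one\pi^T\|_\pi$, so our upper bounds also hold with the latter.

A \emph{schedule} specifies the order of the activations and the versions that each one reads. A \emph{causal chain} is a sequence of activations, each of which either follows the previous one at the same agent or reads a variable that incorporates the previous one's output.

\begin{assumption}\label{as:alg}
\begin{enumerate}
\item $\mathbf W=(w_{ij})$ is row-stochastic and $\mathbf A=(a_{ij})$ is column-stochastic. For $i\neq j$, their $(i,j)$ entries are positive exactly when $(j,i)\in\mathcal E$. Their diagonal entries are at least $a_0>0$. We set $\lambda=\min\{\lambda(\mathbf W),\lambda(\mathbf A^T)\}$. All entries of the stationary distributions of $\mathbf W$ and $\mathbf A^T$ lie in $[1/(\kappa m),\kappa/m]$.
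\item The schedule is fixed in advance and can be cut into consecutive rounds $t=0,1,\dots$ with three properties. Every agent is activated in every round. A version read in round $t$ is at least as recent as the one held by its sender at the start of round $t-1$. No causal chain has more than $H$ activations in one round.
\item Conditionally on the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.
\end{enumerate}
\end{assumption}

Every schedule with bounded delays and activation gaps satisfies item 2 for some $H$. The parameter $H$ is a ratio of speeds. Suppose that agents update back to back, that an update takes between $t_{\min}$ and $t_{\max}$ seconds from reading to writing, and that messages arrive within $t_{\max}$ seconds. Then rounds of $2t_{\max}$ seconds give $H\le1+2t_{\max}/t_{\min}$, for any $m$.

\section{Convergence}
We first bound the mixing rates of the two communication steps, and then analyze the optimization error. The letter $C$ denotes constants that depend only on $H$ and $a_0$ and, from Lemma~\ref{lem:block} on, also on $\kappa$. Unless stated otherwise, $K$ denotes a quantity between $1$ and $\exp(C/\lambda)$. Both may increase from line to line.

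\subsection{Preliminaries}
\textbf{Scheduled walks} Let $P$ be irreducible and row-stochastic, with $P_{ii}\ge a_0$, stationary distribution $\pi$, and gap at least $\lambda$. Consider a set of \emph{events}. Each event $e$ has an agent $i(e)$ and a round $t(e)\ge0$. The events of an agent are ordered consistently with their rounds, and there are between $1$ and $H$ of them in each round. A \emph{scheduled walk} moves from $e$, with probability $P_{i(e)j}$, to a prescribed event $N(e,j)$ of agent $j$. We require:
\begin{itemize}
\item[(W1)] $N(e,i(e))$ is the next event of the same agent.
\item[(W2)] $t(e)\le t(N(e,j))\le t(e)+3$.
\item[(W3)] No trajectory makes more than $H$ visits to one round.
\end{itemize}
By (W3), no event is visited twice. The sequence of agents visited is an ordinary Markov chain with matrix $P$, and the schedule affects only its timing.

\emph{Layer} $s$ is the set of events in rounds $s,s+1,s+2$. For a probability measure $\mu$ on layer $s$ and $t\ge s$, start the walk from $\mu$ and let $\mu^t$ be the law of the first event whose round is at least $t$. This is a measure on layer $t$. We extend $\mu\mapsto\mu^t$ linearly to signed measures. The Markov property gives $(\mu^t)^{t'}=\mu^{t'}$ for $t'\ge t$. Define
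\[
\mu_i=\sum_{e:\,i(e)=i}|\mu(e)|,\qquad |\mu|=\sum_i\mu_i,\qquad \|\mu\|_*^2=\sum_i\frac{\mu_i^2}{\pi_i}.
\]
Then $|\mu^t|\le|\mu|\le\|\mu\|_*$.

The first lemma says that, whatever the schedule, the visits made during about $1/\lambda$ rounds are spread over the agents nearly in proportion to $\pi$.

\begin{lemma}\label{lem:occ}
Let $\eta\in(0,1]$, $\beta=\eta\lambda/16$ and $t\ge0$, and let $\mu$ be a signed measure on layer $0$.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:LY}
\|\mu^t\|_*\le\frac{8H}{\beta}|\mu|+\frac6\lambda\,\ee^{-\beta t}\|\mu\|_* .
\end{equation}
\item Put $\ell=\lceil\beta^{-1}\log(24H/\eta)\rceil$, $J=(2\ell+1)H$ and $\delta=a_0^J/J$. Suppose that $\mu$ is a probability measure with $\|\mu\|_*\le\ee^{\beta t}$. Then, for all $i$ outside a set of $\pi$-measure at most $4\eta$, the measure $\mu^{t+\ell+1}$ gives mass at least $\delta\pi_i$ to the first event of $i$ in round $t+\ell+1$.
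\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $\mu$ by its absolute value, we may assume that $\mu\ge0$. Let $p(e)$ be the total mass that visits $e$, and define
\[
\theta(e)=\ee^{-\beta|t-t(e)|},\qquad U_j=\sum_{e:\,i(e)=j}\theta(e)p(e),\qquad \bar U=\sum_jU_j .
\]
Mass that visits an event either starts there or arrives from another event. Hence
\[
U_j=\sum_{e:\,i(e)=j}\theta(e)\mu(e)+\sum_e p(e)P_{i(e)j}\,\theta(N(e,j)).
\]
Since $\beta\le1/8$, we have $\ee^{3\beta}-1\le4\beta$ and $\ee^{2\beta}\le2$. By (W2), $|\theta(N(e,j))-\theta(e)|\le4\beta\theta(e)$. Viewing $U$ as a row vector, we obtain
\[
|U_j-(UP)_j|\le4\beta(UP)_j+2\ee^{-\beta t}\mu_j .
\]
Let $\phi_j=U_j/\pi_j$, so that $\phi$ has $\pi$-mean $\bar U$. Then $(UP)_j/\pi_j=(P^*\phi)_j$, where $P^*$ is the adjoint of $P$ in $L^2(\pi)$. This adjoint is a contraction and fixes the constants. It has the same gap as $P$, because both operators preserve the functions of mean zero. Therefore
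\[
\lambda\|\phi-\bar U\|_\pi\le4\beta\|\phi\|_\pi+2\ee^{-\beta t}\|\mu\|_* .
\]
Using $\|\phi\|_\pi\le\bar U+\|\phi-\bar U\|_\pi$ and $4\beta=\eta\lambda/4$, we get
\begin{equation}\label{eq:flat}
\|\phi-\bar U\|_\pi\le\frac\eta3\bar U+\frac3\lambda\ee^{-\beta t}\|\mu\|_* .
\end{equation}
A trajectory makes at most $H$ visits per round, and at least one in any three consecutive rounds. It follows that
\begin{equation}\label{eq:mean}
\frac{|\mu|}{4\beta}\le|\mu|\sum_{r\ge1}\ee^{-3\beta r}\le\bar U\le H|\mu|\sum_{r\in\mathbb Z}\ee^{-\beta|r|}\le\frac{3H|\mu|}{\beta}.
\end{equation}
On layer $t$ we have $\theta\ge1/2$, so $\|\mu^t\|_*\le2\|\phi\|_\pi$. Together with~\eqref{eq:flat} and~\eqref{eq:mean}, this proves~\eqref{eq:LY}.

Under the hypothesis of part 2, the last term in~\eqref{eq:flat} is at most $3/\lambda\le3\eta\bar U/4$. Define $\phi'$ as $\phi$, but using only the events with $|t(e)-t|\le\ell$. The omitted events contribute at most $2H\ee^{-\beta\ell}/\beta\le\eta\bar U/3$ to $\bar U$. Thus
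\[
\sum_i\pi_i|\phi'_i-\bar U|\le2\eta\bar U .
\]
By Markov's inequality, $\phi'_i\ge\bar U/2\ge1$ outside a set of $\pi$-measure at most $4\eta$. Such an agent $i$ has at most $J$ events in the window, so one of them is visited with probability at least $\pi_i/J$. From that event, by (W1), the walk stays at agent $i$ until round $t+\ell+1$ with probability at least $a_0^J$.
\end{proof}

\begin{theorem}\label{th:mix}
There is a constant $C=C(H,a_0)$ such that, with $K=\exp(C/\lambda)$, the following holds for every scheduled walk. If $\mu$ is a signed measure on layer $s$ with $\sum_e\mu(e)=0$, then
\begin{equation}\label{eq:mix}
\|\mu^t\|_*\le K\ee^{-(t-s)/K}\|\mu\|_*\qquad\text{for all }t\ge s .
\end{equation}
Moreover, for $0<\varepsilon<1$, the laws on layer $t$ of any two walks started in round $s$ are within total variation distance $\varepsilon$ once
\[
t-s\ge\frac C\lambda\log\frac1{\min_i\pi_i}+K\log\frac2\varepsilon .
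\]
\end{theorem}
\begin{proof}
We may take $s=0$. Use Lemma~\ref{lem:occ} with $\eta=1/16$. Then $\ell\le C/\lambda$ and $1/\delta\le K$. Put $B=8H/\beta$, $t_0=\lceil\beta^{-1}\log(16B)\rceil$ and $t_1=t_0+\ell+1$.

The positive and negative parts of $\mu$ each have mass $|\mu|/2$. Suppose first that $\ee^{-\beta t_0}\|\mu\|_*\le|\mu|/2$. Part 2 of the lemma then applies to both normalized parts, and the two good sets of agents intersect in $\pi$-measure at least $1/2$. The common mass cancels, so $|\mu^{t_1}|\le(1-\delta/2)|\mu|$. Otherwise we use $|\mu^{t_1}|\le|\mu|$. In both cases,
\[
|\mu^{t_1}|\le(1-\delta/2)|\mu|+\delta\ee^{-\beta t_0}\|\mu\|_* .
\]
Let $V(\mu)=|\mu|+\frac{\delta}{4B}\|\mu\|_*$. Adding $\delta/(4B)$ times~\eqref{eq:LY}, and using $6/(4B\lambda)\le1$, gives
\[
V(\mu^{t_1})\le(1-\delta/4)|\mu|+\frac{\delta}{8B}\|\mu\|_*\le(1-\delta/4)V(\mu).
\]
We iterate this inequality and use~\eqref{eq:LY} for the remaining fewer than $t_1$ rounds. Since $t_1$, $B$ and $1/\delta$ are at most $K$, this proves~\eqref{eq:mix}.

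The difference of two probability measures has $|\mu|\le2$ and $\|\mu\|_*\le2(\min_i\pi_i)^{-1/2}$. By~\eqref{eq:LY}, its norm is at most $K$ after $\lceil\beta^{-1}\log(1/\min_i\pi_i)\rceil$ rounds. Applying~\eqref{eq:mix} from that round on proves the second statement.
\end{proof}

In particular, $O(\log m)$ rounds suffice for fixed $\varepsilon$ when $1/\lambda$, $H$, $1/a_0$ and $\kappa$ are bounded.

We next restate the theorem in Euclidean norms. Let $\Gamma(e,e')$ be the probability that the walk started at $e$ visits $e'$, with $\Gamma(e,e)=1$. Let $\Gamma_{st}$ be the block of $\Gamma$ with rows in round $s$ and columns in round $t$. A subscript $t$ on a vector indexed by events denotes its restriction to round $t$. A \emph{reference walk} starts from a fixed probability measure $\mu$ on round $0$. It is \emph{standard} if $\mu$ puts mass $\pi_i$ on the first event of each agent $i$.

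\begin{lemma}\label{lem:block}
Suppose that $1/(\kappa m)\le\pi_i\le\kappa/m$ for all $i$. Let $p(e)$ be the probability that the standard reference walk visits $e$. Then, for $s\le t$,
\begin{equation}\label{eq:block}
\|p_t\|_2\le K/\sqrt m,\qquad \|\Gamma_{st}-\one p_t^T\|_2\le K\ee^{-(t-s)/K}.
\end{equation}
In each round, at least $3m/4$ agents have $p(e)\ge1/(Km)$ at all their events in that round. For any other reference walk,~\eqref{eq:block} holds with $K$ also depending on $m$.
\end{lemma}
\begin{proof}
A vector $c$ supported on one round satisfies
\[
(m/\kappa)\|c\|_2^2\le\|c\|_*^2\le\kappa Hm\|c\|_2^2 .
\]
One step of the walk does not increase $\|\cdot\|_*$, since $P^*$ is a contraction. By (W3), the vector of visits to round $t$ therefore has norm at most $H$ times that of the measure on layer $t$. The standard reference has $\|\mu\|_*=1$, so~\eqref{eq:LY} gives $\|\mu^t\|_*\le K$ for all $t$. This bounds $p_t$.

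Let $c$ be supported on round $s$. Then $c^T(\Gamma_{st}-\one p_t^T)$ is the vector of visits to round $t$ generated by $c-(\one^Tc)\mu^s$. This measure sums to zero and has norm at most $K\|c\|_*$. Theorem~\ref{th:mix} gives the second bound. For another reference walk, the only change is that $\|\mu\|_*\le\sqrt{\kappa m}$.

Finally, use part 2 of Lemma~\ref{lem:occ} with $\eta=1/(16\kappa)$. The exceptional set has at most $m/4$ agents. In each round after round $\ell$, all events of the other agents satisfy $p(e)\ge a_0^H\delta\pi_{i(e)}$. Up to round $\ell$, staying at the initial agent gives $p(e)\ge a_0^{H(\ell+1)}\pi_{i(e)}$.
\end{proof}

\subsection{Convergence Theory}
Take the activations of Algorithm~\ref{alg:main} as events. Let $\bx_e,\by_e,\bz_e,\bg_e$ be the values computed at $e$, and let $e^-$ be the previous activation of the same agent. Write $\bg_e=\bar\bg_e+\zeta_e$, where $\bar\bg_e=\nabla f_{i(e)}(\bx_e)$. Fix a horizon of $T$ rounds. Matrices below are indexed by the events of these rounds and act coordinatewise on $\mathbb R^n$-valued sequences.

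\textbf{The forward walk} Let $P=\mathbf A^T$, and let $N(e,j)$ be the activation at which $j$ collects its share $a_{j\,i(e)}\by_e$. This happens within two rounds, so Assumption~\ref{as:alg} gives (W1)--(W3). Let $\mathcal P^A$ be the transition matrix on events and $\Gamma^A=(I-\mathcal P^A)^{-1}$ its matrix of visiting probabilities. Put $(\mathcal D\bg)_e=\bg_e-\bg_{e^-}$, with $\bg_{e^-}=0$ at a first activation. Step (S3) reads $\by=(\mathcal P^A)^T\by+\mathcal D\bg$. Hence
\begin{equation}\label{eq:z}
\bz=M\bg,\qquad M=\operatorname{diag}(a_{i(e)i(e)})\,(\Gamma^A)^T\mathcal D .
\end{equation}

\textbf{The backward walk} The vector $\bu_e=\bx_e-\gamma\bz_e$ is the value that $\bv_{i(e)}$ takes at the agent's next activation. Step (S2) therefore reads
\[
\bx_e=\sum_jw_{i(e)j}\,\bu_{N(e,j)} .
\]
Here $N(e,i(e))=e^-$. For $j\ne i(e)$, $N(e,j)$ is the activation of $j$ preceding the one that produced $\hat\bv_j$. It lies at most three rounds before $e$. We append fictitious synchronous rounds $-1,-2,\dots$, on which $\bu=0$, and use the event of $j$ in round $-1$ when $N(e,j)$ would not exist. Counting rounds backward from $T-1$, this is a scheduled walk for $P=\mathbf W$. Its visiting probabilities $\Gamma^W$ satisfy $\bu=-\gamma\Gamma^W\bz$, so
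\begin{equation}\label{eq:x}
\bx=-\gamma(\Gamma^W-I)\bz .
\end{equation}
Theorem~\ref{th:mix} thus bounds the mixing rates of both sum-push and delayed consensus.

Choose a forward reference walk from round $0$ and a backward one from round $T-1$, with visiting probabilities $p$ and $\psi$. Define
\[
\chi_e=m\,a_{i(e)i(e)}\,p(e),\qquad \alpha_t=\psi_t^T\chi_t,\qquad \omega=M^T\psi .
\]
These quantities are deterministic. The effective stepsize of round $t$ is $\gamma\alpha_t$, and $\omega_e$ is the total weight eventually given to the sample drawn at $e$.

The noise in a tracker is correlated with the current iterates. We handle this by charging each sample its whole weight at the moment when it is drawn.

\begin{lemma}\label{lem:virtual}
Let Assumptions~\ref{as:problem} and~\ref{as:alg} hold, and use the standard reference walks. There are points $\bar\bx^t$, determined by the rounds before $t$, with $\bar\bx^0=\mathbf 0$ and
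\begin{equation}\label{eq:virtual}
\bar\bx^{t+1}=\bar\bx^t-\gamma\big(\alpha_t\nabla F(\bar\bx^t)+\br^t+\nu^t\big),\qquad \nu^t=\sum_{t(e)=t}\omega_e\zeta_e ,
\end{equation}
where $0\le\alpha_t\le K$ and $\|\omega_t\|_2^2\le K/m$. Put
\[
S=\sum_{t<T}\E\|\nabla F(\bar\bx^t)\|^2,\qquad E_c=\frac1m\sum_{t(e)<T}\E\|\bx_e-\bar\bx^{t(e)}\|^2 .
\]
If $\gamma L\le1/K$, then
\begin{equation}\label{eq:errors}
\sum_{t<T}\E\|\br^t\|^2+L^2E_c\le K\big(G^2+L^2\gamma^2(S+T\sigma^2)\big).
\end{equation}
For other reference walks the same holds with $K$ also depending on $m$.
\end{lemma}
\begin{proof}
Call a matrix \emph{local} if its block for rounds $(t,s)$ has spectral norm at most $K\ee^{-|t-s|/K}$. After enlarging $K$, sums and products of two local matrices are local, and local matrices have spectral norm at most $K$. The matrix $\mathcal D$ is local. Lemma~\ref{lem:block} gives $\|\chi_t\|_2\le K\sqrt m$ and $\|\psi_t\|_2\le K/\sqrt m$, so $\alpha_t\le K$.

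Let $\operatorname{av}_t(\bg)$ be the average, over the agents, of $\bg$ at their last activations in round $t$. The sum of $\mathcal D\bg$ over rounds $0,\dots,t$ telescopes to $m\operatorname{av}_t(\bg)$. By~\eqref{eq:block} and~\eqref{eq:z}, there is a local matrix $R$ with
\begin{equation}\label{eq:M}
(M\bg)_e=\chi_e\operatorname{av}_{t(e)}(\bg)+(R\mathcal D\bg)_e .
\end{equation}
So $M$ is local and block lower triangular. It follows that $\omega_t=\sum_{s\ge t}M_{st}^T\psi_s$ has norm at most $K/\sqrt m$.

Let $\bar\bz=M\bar\bg$ be the noise-free part of the tracker, and define
\[
\bar\bx^t=-\gamma\sum_{s<t}\big(\psi_s^T\bar\bz_s+\nu^s\big),\qquad
\mathbf d_e=\bar\bz_e-\chi_e\nabla F(\bar\bx^{t(e)}),\qquad
E_d=\frac1m\sum_{t(e)<T}\E\|\mathbf d_e\|^2 .
\]
Then~\eqref{eq:virtual} holds with $\br^t=\psi_t^T\mathbf d_t$, and $\sum_t\E\|\br^t\|^2\le KE_d$. The $\zeta_e$ are martingale differences, so $\E\|\nu^t\|^2\le K\sigma^2/m$.

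By~\eqref{eq:block} and~\eqref{eq:x}, there is a local matrix $R'$ such that $\bx_e=-\gamma\sum_{s<t}\psi_s^T\bz_s+\gamma(R'\bz)_e$ for $e$ in round $t$. Since $\bz=\bar\bz+M\zeta$,
\[
\bx_e-\bar\bx^t=\gamma(R'\bar\bz)_e+\gamma(R'M\zeta)_e+\gamma\sum_{r<t}\Big(\sum_{s\ge t}\psi_s^TM_{sr}\Big)\zeta_r .
\]
The row vector in parentheses has norm at most $K\ee^{-(t-r)/K}/\sqrt m$, and a round has at most $Hm$ events. So the last term is also $\gamma$ times a local matrix applied to $\zeta$. We have $\E\|\bar\bz\|^2\le Km(S+E_d)$ and $\E\|\zeta\|^2\le HmT\sigma^2$. Together with~\eqref{eq:virtual}, these give
\begin{equation}\label{eq:cons}
E_c+\sum_{t<T}\E\|\bar\bx^{t+1}-\bar\bx^t\|^2\le K\gamma^2(S+E_d+T\sigma^2).
\end{equation}

Consecutive activations of an agent lie in the same round or in adjacent rounds, and its first activation lies in round $0$. Smoothness therefore gives
\begin{align*}
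\frac1m\E\|\mathcal D\bar\bg\|^2&\le C\Big(G^2+L^2E_c+L^2\sum_{t<T}\E\|\bar\bx^{t+1}-\bar\bx^t\|^2\Big),\\
\sum_{t<T}\E\|\operatorname{av}_t(\bar\bg)-\nabla F(\bar\bx^t)\|^2&\le L^2E_c .
\end{align*}
By~\eqref{eq:M} and~\eqref{eq:cons},
\[
E_d\le KG^2+KL^2\gamma^2(S+E_d+T\sigma^2).
\]
All terms are finite, because the updates are Lipschitz and the noise is square integrable. After enlarging $K$ in the stepsize condition, the term $E_d$ on the right can be absorbed. Substituting the resulting bound into~\eqref{eq:cons} proves~\eqref{eq:errors}.
\end{proof}

We measure the error at the agents' own iterates by
\[
\mathcal M_T=\frac1{mT}\sum_{t(e)<T}\E\|\nabla F(\bx_e)\|^2 .
\]
There are at least $mT$ activations, so $\mathcal M_T$ bounds the expected squared gradient norm at a uniformly chosen one.

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{as:problem} and~\ref{as:alg} hold. There is a constant $C=C(H,a_0,\kappa)$ such that, with $K=\exp(C/\lambda)$, for all $T\ge1$ and $0<\gamma\le1/(KL)$,
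\[
\mathcal M_T\le K\left(\frac{\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{m}+L^2\gamma^2\sigma^2+\frac{G^2}{T}\right).
\]
\end{theorem}
\begin{proof}
Use the standard reference walks. By Lemma~\ref{lem:block}, in each round at least $m/2$ agents have both $\psi_e\ge1/(Km)$ and $\chi_e\ge1/K$ at all their events. Hence $\alpha_t\ge1/K$.

Apply the descent lemma to~\eqref{eq:virtual}. The term $\nu^t$ has mean zero given the earlier rounds. Young's inequality for the term containing $\br^t$ yields
\[
\E F(\bar\bx^{t+1})\le\E F(\bar\bx^t)-\frac{\gamma\alpha_t}2\E\|\nabla F(\bar\bx^t)\|^2+\frac{\gamma}{2\alpha_t}\E\|\br^t\|^2
+KL\gamma^2\Big(\E\|\nabla F(\bar\bx^t)\|^2+\E\|\br^t\|^2+\frac{\sigma^2}m\Big).
\]
Summing over $t<T$ and inserting~\eqref{eq:errors} gives
\[
S\le K\Big(\frac\Delta\gamma+\frac{L\gamma T\sigma^2}m+L^2\gamma^2T\sigma^2+G^2\Big)+KL\gamma S .
\]
After enlarging $K$ in the stepsize condition, the last term is at most $S/2$. Finally, $T\mathcal M_T\le2HS+2L^2E_c$, and~\eqref{eq:errors} bounds $L^2E_c$.
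\end{proof}

\begin{corollary}\label{cor:speedup}
Under Assumptions~\ref{as:problem} and~\ref{as:alg}, a constant stepsize chosen for the horizon $T$ gives
\begin{equation}\label{eq:rate}
\mathcal M_T\le\exp(C/\lambda)\left(\sigma\sqrt{\frac{L\Delta}{mT}}+\Big(\frac{L\Delta\sigma}{T}\Big)^{2/3}+\frac{L\Delta+G^2}{T}\right),
\end{equation}
where $C=C(H,a_0,\kappa)$.
\end{corollary}
\begin{proof}
In Theorem~\ref{th:conv}, let $\gamma$ be the smallest of $1/(KL)$, $(m\Delta/(L\sigma^2T))^{1/2}$ and $(\Delta/(L^2\sigma^2T))^{1/3}$.
\end{proof}

The first term in parentheses is the rate of centralized SGD with $m$ samples per step. So on any family of digraphs for which $1/\lambda$, $H$, $1/a_0$ and $\kappa$ stay bounded, Algorithm~\ref{alg:main} has a linear speedup for large $T$ under every admissible schedule. Directed expanders with lazy doubly stochastic weights are an example.

\section{Lower Bound}
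We now show that the factor $\exp(C/\lambda)$ is needed in Theorem~\ref{th:mix} and in the first term of~\eqref{eq:rate}.

\textbf{Network and schedule} Fix an integer $q\ge2$ and put $h=1/(4q)$. The agents form the directed ring $\mathbb Z_m$, with $\mathbf W=\mathbf A$, $w_{ii}=1-h$ and $w_{i+1,i}=h$. These weights are doubly stochastic and circulant, so $\kappa=1$ and
\[
\lambda=2h\sin(\pi/m)\in[4h/m,\,2\pi h/m].
\]

Time runs in ticks $k=0,1,\dots$. In a tick, each active agent updates once, using the values held by its neighbor at the start of the tick. Every $q$th tick is \emph{special}, and in all other ticks every agent is active. Let $c_0=0$, and let $c_{k+1}-c_k$ equal $h/2$ if tick $k$ is special and $h$ otherwise. In a special tick, agent $i$ is idle exactly when
\[
(i-c_k)\bmod(m/2)\in[0,m/4).
\]
Thus two slightly slower arcs travel around the ring, and no agent misses more than one tick in $q$. With two ticks per round, the schedule satisfies Assumption~\ref{as:alg} with $H=2$.

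\begin{theorem}\label{th:lower}
For each $q\ge2$ there are $c>0$ and $m_0$ such that, for $m\ge m_0$, this network and schedule have the following properties.
\begin{enumerate}
\item There are two forward walks, started in the same round, whose laws are still at total variation distance at least $1/2$ after $\lfloor\exp(c/\lambda)\rfloor$ rounds. The same holds for backward walks started sufficiently late.
\item Let $L,\Delta,\sigma>0$, and let $T$ be sufficiently large in terms of $m,q,L,\Delta,\sigma$. For every constant stepsize $\gamma>0$, there is a problem satisfying Assumptions~\ref{as:problem} and~\ref{as:alg}, with $n=1$, identical convex functions $f_i$ and $G^2\le L\Delta$, on which Algorithm~\ref{alg:main} has
\[
\mathcal M_T\ge\exp(c/\lambda)\,\sigma\sqrt{\frac{L\Delta}{mT}} .
\]
\end{enumerate}
\end{theorem}

The tracked mass gathers at the rear ends of the slow arcs, while the agents that determine the consensus value sit at their front ends. The two meet exponentially rarely, so the effective stepsize is tiny. Fresh noise, however, still enters at the influential agents.

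\begin{proof}
Since $1/\lambda$ and $m$ are comparable for fixed $q$, it suffices to prove the bounds with $\exp(cm)$ in place of $\exp(c/\lambda)$.

\emph{Step 1: both walks are trapped.}
View each walk as a particle that processes one tick at a time. The forward particle moves by $+1$ with probability $h$ whenever its agent is active. The backward particle processes the ticks in reverse order. It moves by $-1$ with probability $h$ whenever its agent is active, except that the first such opportunity after each move is cancelled. The cancellation occurs because $N(e,j)$ precedes the activation that produced $\hat\bv_j$.

Suppose that a particle is at agent $i$ and is about to process tick $k$. Its \emph{offset} is $i-c_k$ in the forward case and $i-c_{k+1}+h/2$ in the backward case. Both equal $i-c_k$ in special ticks. The \emph{centers} are the points of $(m/2)\mathbb Z$ in the forward case and of $m/4+(m/2)\mathbb Z$ in the backward case. Let $d$ be the distance from the offset to the nearest center. Put $s_k=1$ if the offset modulo $m/2$ lies in $[0,m/4)$, and $s_k=-1$ otherwise. Let $J_k$ indicate a move and $Z_k$ a cancelled opportunity.

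For either particle, $d$ changes by at most $1$ per tick. If $d\ge1$, its change is at most $s_k(J_k-(c_{k+1}-c_k))$. The conditional mean of $J_k+hZ_k$ is $h$ if the agent is active and $0$ if it is idle. Hence
\[
X_k=s_k\big(J_k+hZ_k-(c_{k+1}-c_k)\big)+hJ_k
\]
has conditional mean at most $h^2-h/2$ in special ticks and at most $h^2$ in the others. Also $|X_k|\le2$. Over any $r$ consecutive ticks, the conditional means sum to at most
\[
h^2r-\frac h2\Big(\frac rq-1\Big)\le1-h^2r .
\]
Over such a stretch $\sum Z_k\le1+\sum J_k$, so
\[
\sum s_k\big(J_k-(c_{k+1}-c_k)\big)\le1+\sum X_k .
\]

Start the particle with $d<1$. Suppose that $d\ge m/10$ at a given later time, and consider the last tick that it began with $d<1$. After that tick, $d<2$. Over the $r$ ticks since then, the centered sum of the $X_k$ must therefore be at least $m/10-4+h^2r$. Azuma's inequality and a union bound over $r$ give, at every fixed time,
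\begin{equation}\label{eq:trap}
\mathbb P(d\ge m/10)\le\sum_{r\ge1}\exp\left(-\frac{(m/10-4+h^2r)^2}{32r}\right)\le\ee^{-c_1m}
\end{equation}
for large $m$, where $c_1=c_1(q)>0$.

Every round contains a tick in which all agents are active. So a walk can be started in any round with $d<1$ at either of its two centers on the ring. Start two walks at different centers. By~\eqref{eq:trap} and a union bound, with probability tending to $1$ each remains within $m/10$ of its own center for $\ee^{c_1m/2}$ ticks. This proves part 1.

\emph{Step 2: the effective stepsize is exponentially small.}
Start both reference walks with $d<1$. At any event, the forward and backward values of $d$ add up to at least $m/4-1$, so one of them is at least $m/10$. By~\eqref{eq:trap}, $\psi_e\chi_e\le m\ee^{-c_1m}$. A round has at most $2m$ events, so for large $m$
\begin{equation}\label{eq:alpha}
\alpha_t\le b\triangleq\ee^{-c_1m/2}\qquad\text{for all }t<T .
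\end{equation}

\emph{Step 3: the noise weights are not small.}
Let $t+4<T$. For each agent $i$, let $e_i$ maximize $\psi$ among its at most six events in rounds $t,t+1,t+2$. The backward walk visits these rounds, so $\sum_i\psi_{e_i}\ge1/6$. Let $y$ be the indicator of $\{e_1,\dots,e_m\}$, and define a scalar sequence $g$ by $\mathcal Dg=(I-\mathcal P^A)^Ty$.

At agent $i$, the increments of $g$ are $+1$ at $e_i$ and $-a_{ij}$ at the forward event $N(e_j,i)$, for each $j$ with $a_{ij}>0$. They sum to zero because $\mathbf A$ is doubly stochastic. Hence $|g_e|\le1$, and $g$ vanishes outside rounds $t,\dots,t+4$. By~\eqref{eq:z}, $Mg=(1-h)y$, so $\omega^Tg=\psi^TMg\ge1/7$. These five rounds contain at most $10m$ events, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:omega}
\sum_{s=t}^{t+4}\|\omega_s\|_2^2\ge\frac1{490m}.
\end{equation}

\emph{Step 4: two test problems.}
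From now on $K$ may depend on $m$ and $q$, but not on $T$, $\gamma$ or the problem. Let $\gamma_0=\gamma_0(m,q)>0$ be sufficiently small, and suppose first that $\gamma L\le\gamma_0$. Smoothness and~\eqref{eq:errors} give
\begin{equation}\label{eq:transfer}
\mathcal M_T\ge\frac S{2T}-\frac{L^2E_c}{T}\ge\frac S{4T}-K\Big(\frac{G^2}T+L^2\gamma^2\sigma^2\Big).
\end{equation}

The first problem has no noise, so~\eqref{eq:errors} and~\eqref{eq:transfer} apply to it with $\sigma=0$. Put
\[
\varepsilon^2=\tfrac14\min\{L\Delta,\ \Delta/(\gamma bT)\}.
\]
Let every $f_i$ equal $f$, where $f'=-\varepsilon$ on $(-\infty,\Delta/(2\varepsilon)]$, after which $f'$ increases with slope $L$ until it reaches $0$ and stays there. Then $f(0)-\inf f=\Delta/2+\varepsilon^2/(2L)\le\Delta$, $G=\varepsilon$ and $S\le T\varepsilon^2$. By~\eqref{eq:errors}, for large $T$,
\[
\sum_{t<T}|\br^t|\le\varepsilon T\sqrt{K(1/T+\gamma_0^2)}\le b\varepsilon T .
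\]
By~\eqref{eq:virtual} and~\eqref{eq:alpha}, $|\bar\bx^t|\le2\gamma b\varepsilon T\le\Delta/(2\varepsilon)$ for all $t<T$. So $S=T\varepsilon^2$, and~\eqref{eq:transfer} yields, for large $T$,
\begin{equation}\label{eq:first}
\mathcal M_T\ge\frac1{32}\min\Big\{L\Delta,\ \frac{\Delta}{\gamma bT}\Big\}.
\end{equation}

The second problem is $f_i(x)=Lx^2/2$, with independent noises equal to $\pm\sigma$ with equal probability. Here $G=0$ and $\E(\nu^t)^2=\sigma^2\|\omega_t\|_2^2$. Square~\eqref{eq:virtual} and use $\E[\bar\bx^t\nu^t]=0$, the bound~\eqref{eq:alpha} and Young's inequality. This gives
\[
\E(\bar\bx^{t+1})^2-\E(\bar\bx^t)^2\ge\frac{\gamma^2}2\E(\nu^t)^2-\big(3\gamma bL+2\gamma^2b^2L^2\big)\E(\bar\bx^t)^2-\Big(\frac\gamma{bL}+2\gamma^2\Big)\E(\br^t)^2 .
\]
Choose an integer $\tau\in[T/2,T)$ with $L^2\E(\bar\bx^\tau)^2\le3S/T$, and sum over $t<\tau$. By~\eqref{eq:omega}, the first terms contribute at least $2c_2\gamma^2\sigma^2T/m$, where $c_2>0$ is an absolute constant. By~\eqref{eq:errors}, the terms containing $\br^t$ cost at most $KL\gamma^3(S+T\sigma^2)$. For small $\gamma_0$ we conclude that
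\[
\frac{3S}{L^2T}+\frac{4\gamma b}{L}S\ge\frac{c_2\gamma^2\sigma^2T}m .
\]
If $\gamma LbT\ge1$, this gives $S/T\ge c_2L\gamma\sigma^2/(7mb)$. By~\eqref{eq:transfer}, after decreasing $\gamma_0$ once more,
\begin{equation}\label{eq:second}
\mathcal M_T\ge\frac{c_2L\gamma\sigma^2}{56\,mb}.
\end{equation}

\emph{Step 5: all stepsizes.}
If $1/(bT)\le\gamma L\le\gamma_0$, the larger of the bounds~\eqref{eq:first} and~\eqref{eq:second} is at least their geometric mean. That mean is an absolute constant times $b^{-1}\sigma\sqrt{L\Delta/(mT)}$, as required.

If $\gamma L<1/(bT)$, then~\eqref{eq:first} gives $\mathcal M_T\ge L\Delta/32$.

If $\gamma L>\gamma_0$, use the second problem. Let $e$ be an activation of agent $i$ other than its first. The backward event $N(e,i-1)$ lies in a tick no later than that of $e^-$, so it does not depend on $\zeta_{e^-}$. Hence $\bx_e$ equals $-\gamma(1-h)^2\zeta_{e^-}$ plus a term independent of $\zeta_{e^-}$. For $T\ge2$ it follows that $\mathcal M_T\ge\gamma_0^2\sigma^2/4$.

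The last two bounds do not depend on $T$, so they exceed the claimed bound once $T$ is large.
\end{proof}

\section{Conclusion}
For fixed weights with self-weights bounded below, and schedules with bounded relative speeds, the worst-case contraction time of asynchronous consensus and sum-push on digraphs with gap $\lambda$ is $\exp(\Theta(1/\lambda))$. When the Perron vectors are comparable to uniform and the schedule is independent of the noise, the same factor is the worst-case constant in the linear speedup of stochastic gradient tracking with a constant stepsize. Under these conditions the method scales on directed expanders, whereas on a directed ring a slight, suitably timed variation in speed costs an exponential factor at every large horizon. The lower bound concerns Algorithm~\ref{alg:main} and does not restrict other methods. Finding the worst-case rate of each individual network, and the sharp dependence on $H$ and $\kappa$, remains open.

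\end{document}
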